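\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Vol}{\operatorname{Vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Joint large deviations of free energies in generalized mean field
disordered models, without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Gaussian mean field spin glasses with a product a priori
measure, whose mean and covariance are, to leading order, continuous
functions of bounded additive order parameters. No convexity is assumed.
We prove that the free energies of any finite family of such models, with
jointly Gaussian disorder, satisfy a full joint large deviation principle
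at speed $N$. This contains the theorem of Guerra and Toninelli on the
infinite volume limit. It also gives the existence of the exponential rate
of all real moments of the partition function, and a large deviation
principle for the overlaps under the disorder averaged state. The rate
functions are shown to exist, but are not computed. The main tool is a
convexity property of Gaussian orthant probabilities in the covariance
matrix, which we derive from the Hodge-Riemann relations for simple
polytopes.
\end{abstract}

\section{Introduction}

In \cite{GT}, extending their work \cite{limterm} on the
Sherrington-Kirkpatrick (SK) model, Guerra and Toninelli proved that the
free energy per site converges for a large class of Gaussian mean field
models with convex covariance function. They also bounded the probability
of a deviation of size $u$ by $2\exp(-Nu^2/2L)$. For mixed even $p$-spin
models with vector spins, the limit was computed by Panchenko \cite{Pan}.
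The convexity assumption has been removed only recently. For bounded vector
spins and a covariance given by a power series in the overlap matrix, Ho
\cite{Ho} proved convergence, building on ideas of Aronow and Lopatto
\cite{AL}. Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM} then
identified the limit; see also \cite{CIM,CCM}. These results describe
typical samples of the disorder.

Rare samples are much less understood. They have long been studied by the
replica method, see for instance \cite{PR}. Talagrand \cite{Tal} computed
$\lim N^{-1}\log EZ_N^s$ for $s>0$ in the SK model and some of its
generalizations, and W.-K. Chen \cite{Chen} treated negative $s$ for the SK
model in zero field. Large deviations of the ground state energy were
studied in \cite{DZ2} for the spherical two-spin model in a field, and
those on one side of the typical value were determined in \cite{CGKLM} for
mixed $p$-spin models with Ising spins. These works concern a single free
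energy or ground state energy, in models with scalar spins.

The purpose of this paper is to prove that the infinite volume limit exists
at the level of large deviations, for the whole class of \cite{GT} and
without the convexity assumption. The large deviation principle covers both
tails. It also holds jointly for several systems with correlated disorder,
for instance for one sample observed at several temperatures, so that it
covers events in which one free energy is unusually high while another is
unusually low. The rate function need not be convex, and so the result does
not reduce to the convergence of the moments of $Z_N$. As in \cite{GT}, the
limit is obtained without being calculated.

The proof has two main steps. First, a Gaussian change of measure reduces
the whole principle to the convergence of {\sl negative} moments, for
systems coupled to a frozen configuration. Then we show that the logarithms
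of these moments are almost subadditive. To this end, we observe that the
covariance of a large system is close to the average, over permutations of
the sites, of the covariance of a system split into independent blocks. We
therefore need a convexity property in the covariance matrix. The closest
earlier result of this kind is Proposition 5.5 of \cite{BCHIM}: the
quenched average $E\log\sum_a e^{X_a}$ is concave on the covariances which
are invariant under a transitive group. It is proved there by a matrix
valued Brascamp-Lieb inequality. We need a counterpart for the whole
distribution function, without transitivity, and we obtain it from the
Hodge-Riemann relations of McMullen \cite{McM} and Timorin \cite{Tim}. These
relations have been used for other purposes in convex geometry, see for
instance \cite{HI}. The decomposition of the configuration space according
to order parameters is taken from \cite{GT}, where it is credited to
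Talagrand. Its refinement by empirical measures, and the permutation
symmetry which comes with it, are central in \cite{Ho,BCHIM}.

Section 2 fixes the notation. Section 3 contains the results and some
examples. The convexity property is proved in Section 4, and the large
deviation principle in Section 5. Section 6 collects some concluding
remarks.

\section{Basic definitions}

A single spin takes values in an arbitrary probability space $(\cS,\nu)$,
and a configuration is a point $\sigma=(\sigma_1,\dots,\sigma_N)$ of
$\cS^N$. We write $\nu^N$ for the product measure. We consider $d$
Hamiltonians
$$H^1_N(\sigma,J),\ \dots,\ H^d_N(\sigma,J),$$
which depend on the same quenched disorder $J$ and are jointly measurable
in $(\sigma,J)$. Some of them may coincide. The symbols $P$ and $E$ denote
probability and expectation, and the argument $J$ is usually omitted.

Given inverse temperatures $\beta_1,\dots,\beta_d>0$, the partition
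functions and the disorder dependent free energies per site are
\begin{equation}
Z^j_N=\int_{\cS^N}e^{-\beta_jH^j_N(\sigma)}\,d\nu^N(\sigma),\qquad
F^j_N=-\frac1{N\beta_j}\log Z^j_N .
\end{equation}
We put $F_N=(F_N^1,\dots,F_N^d)$. Let $\omega^j_J$ be the Gibbs state of
the $j$-th system. For a function $A$ of $d$ replicas
$\sigma^{(1)},\dots,\sigma^{(d)}$, the disorder averaged state is
$$\langle A\rangle=E\,(\omega^1_J\otimes\dots\otimes\omega^d_J)(A).$$

Random elements $W_N$ of a metric space satisfy the {\sl large deviation
principle} (LDP) if there is a function $I$, with values in $[0,\infty]$
and compact sublevel sets, such that
\begin{equation}\label{ldp}
-\inf_{B^\circ}I\le\liminf_{N\to\infty}\frac1N\log P(W_N\in B)\le
\limsup_{N\to\infty}\frac1N\log P(W_N\in B)\le-\inf_{\overline B}I
\end{equation}
for all Borel sets $B$. Thus the speed is always $N$, and the rate function
$I$ is always good. For the standard theorems on large deviations we refer
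to \cite{DZ}. Inequalities between vectors are meant componentwise.

\section{The existence of the rate function}

We assume that the variables $H_N^j(\sigma)$, for $j\le d$ and
$\sigma\in\cS^N$, are jointly Gaussian, and we set
$$b^j_N(\sigma)=EH^j_N(\sigma),\qquad
c^{jl}_N(\sigma,\sigma')=\operatorname{Cov}
\bigl(H^j_N(\sigma),H^l_N(\sigma')\bigr).$$
The order parameters are
\begin{equation}\label{order}
m_N(\sigma)=\frac1N\sum_{i=1}^Nm(\sigma_i),\qquad
Q_N(\sigma,\sigma')=\frac1N\sum_{i=1}^NQ(\sigma_i,\sigma_i'),
\end{equation}
where $m$ and $Q$ are measurable maps into a cube, that is, a product of
finitely or countably many copies of $[-M,M]$. We require that
\begin{align}
N^{-1}b^j_N(\sigma)&=g_j(m_N(\sigma))+o(1),\label{mean}\\
N^{-1}c^{jl}_N(\sigma,\sigma')&=f_{jl}(Q_N(\sigma,\sigma'))+o(1).\label{cov}
\end{align}
Here $g_j$ and $f_{jl}$ are continuous on the cube, for the product
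topology. The error terms are bounded, and tend to zero uniformly in the
configurations.

Condition \eqref{order} expresses the boundedness and additivity used in
\cite{GT}. In that paper one has moreover $d=1$, finitely many order
parameters, errors $O(1/N)$, functions $f,g$ of class $C^1$, and $f$ convex.

\begin{theorem}\label{main}
Suppose that conditions \eqref{order} to \eqref{cov} hold. Then $F_N$
satisfies the LDP in $\R^d$. The rate function $I$ has a unique zero
$\bar f$, and
\begin{equation}\label{conv}
\lim_{N\to\infty}EF_N=\bar f,\qquad
\lim_{N\to\infty}F_N=\bar f\quad\text{almost surely}.
\end{equation}
Moreover, if $L>0$ is an upper bound for the functions $|f_{jj}|$, then
\begin{equation}\label{quad}
I(x)\ge\max_{j\le d}\frac{(x_j-\bar f_j)^2}{2L}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Under the same conditions, the following statements hold.

{\rm(a)} For all real $s_1,\dots,s_d$, the sequence
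$N^{-1}\log E\prod_j(Z^j_N)^{s_j}$ has a finite limit.

{\rm(b)} The random function
$$\lambda\in\R^d\ \longmapsto\ \frac1N\log\int
\exp\Bigl(-\sum_j\lambda_jH_N^j\Bigr)d\nu^N$$
satisfies the LDP in $C(\R^d)$, with the topology of locally uniform
convergence.

{\rm(c)} Under $\langle\cdot\rangle$, the array
$\bigl(m_N(\sigma^{(j)}),Q_N(\sigma^{(j)},\sigma^{(l)})\bigr)_{j,l\le d}$
satisfies the LDP.

{\rm(d)} If $\cS$ is finite, the vector of ground state energies
$\bigl(N^{-1}\min_\sigma H^j_N(\sigma)\bigr)_{j\le d}$ satisfies the LDP.
\end{corollary}

The next statement takes the place of the convexity of $f$. Let $\Omega$ be
a finite set and $X=(X_a)_{a\in\Omega}$ a centered Gaussian vector with
covariance $C$. Let $\eta=(\eta_a)_{a\in\Omega}$ consist of exponential
variables of mean one, independent of each other and of $X$. For
$h\in\R^\Omega$, define
\begin{equation}
u(C,h)=P(X+\eta\le h).
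\end{equation}

\begin{theorem}\label{convex}
For every $\mu\in[0,\infty)^\Omega$, the function
\begin{equation}
\Phi_\mu(C)=\sup_{h\in\R^\Omega}\bigl(\log u(C,h)-\mu\cdot h\bigr)
\end{equation}
is finite and convex on the cone of positive definite matrices.
\end{theorem}

{\bf Remark.} Theorem \ref{convex} implies Royen's Gaussian correlation
inequality \cite{Roy}, as we show at the end of Section 4.

\medskip
Here are some systems covered by Theorem \ref{main}.

1. The four examples of \cite{GT}: the SK model with bounded non-Ising
spins, with a Curie-Weiss term, with coupled replicas, and with Heisenberg
spins.

2. Models with non-convex covariance. One is the $p$-spin model with odd
$p$ and bounded spins. Another is the bipartite model
$$H_N(\sigma)=-\frac1{\sqrt N}\sum_{i,k=1}^NJ_{ik}\,\sigma_{i,1}\sigma_{k,2},
\qquad\sigma_i=(\sigma_{i,1},\sigma_{i,2})\in[-1,1]^2,$$
with independent standard Gaussian couplings, for which
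$f(q_1,q_2)=q_1q_2$. One may add constant or independent Gaussian external
fields, and any term $Ng(m_N)$ with $g$ continuous.

3. Two copies of one of these models, at different temperatures or with
correlated couplings. Corollary \ref{cor}(c) then applies to the overlap
between the copies, which is the quantity studied in temperature and
disorder chaos.

4. An elementary case shows that $I$ can be non-convex. Take uniform Ising
spins, $\beta=1$, and $H_N=-\sqrt N\,J\,m_N^2$, where $m_N$ is the
magnetization and $J$ is one standard Gaussian variable. This is a
Curie-Weiss model with coupling $y=J/\sqrt N$. Its limiting free energy
$\phi(y)$ vanishes for $y\le1/2$ and decreases strictly for $y>1/2$. Hence
$I(0)=0$, while $I(\phi(y))=y^2/2>1/8$ for all $y>1/2$.

\section{Proof of Theorem 2}

We say that a function $V$, of class $C^4$ near a point $z$, has property
(HR) at $z$ if
\begin{equation}\label{HR}
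\nabla(AV)(z)=0\quad\Longrightarrow\quad A^2V(z)\ge0
\end{equation}
for every homogeneous second order differential operator $A$ with constant
real coefficients.

We use the following known result. Let $\{y\in\R^r:v_i\cdot y\le z_i\
\forall i\}$ be a simple polytope of dimension $r\ge4$, where the
inequalities correspond one to one to the facets. For support numbers near
$z=(z_i)$, the volume is a homogeneous polynomial $\Vol$ of degree $r$ in
these numbers. Let $\mathcal D=\sum_iz_i\partial_i$, with the coefficients
$z_i$ held fixed. The Hodge-Riemann relation in degree two
\cite{McM,Tim} (see also \cite[Theorem 7.2]{HI}) states, for $A$ as above,
that
$$A\mathcal D^{r-3}\Vol\equiv0\quad\Longrightarrow\quad
A^2\mathcal D^{r-4}\Vol\ge0 .$$
For a homogeneous polynomial $W$ of degree $q$ one has
$\mathcal D^qW=q!\,W(z)$. So the relation says precisely that $\Vol$ has
property (HR) at $z$.

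\begin{lemma}\label{gaussHR}
Let $C$ be positive definite. Then $\nabla^2_h\log u(C,h)$ is negative
definite, and $V(h,t)=e^tu(C,h)$ has property {\rm(HR)} at every point
$(h,0)\in\R^\Omega\times\R$.
\end{lemma}

\begin{proof}
With $\varphi(x)=(1-e^{-x})_+$ we have $u=E\prod_a\varphi(h_a-X_a)$, a
smooth positive function. Differentiation gives
$\nabla^2\log u=-C^{-1}+C^{-1}C_hC^{-1}$, where $C_h$ is the covariance of
the probability density proportional to
$$\exp\bigl(-\tfrac12(h-x)\cdot C^{-1}(h-x)\bigr)\prod_a\varphi(x_a).$$
Since $(\log\varphi)''<0$ on $(0,\infty)$, the Brascamp-Lieb variance
inequality \cite{BL} shows that $C-C_h$ is positive definite. This proves
the first statement.

It follows that the Hessian of $V$ is invertible. For
$A=\partial_t\,(v\cdot\nabla)$ we have $\nabla AV=(\nabla^2V)v$, so the
linear map $A\mapsto\nabla AV(h,0)$ is onto. When linear maps converge to a
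surjective one, each element of the limiting kernel is a limit of elements
of their kernels. It is therefore enough to find functions with property
(HR) at some point, whose derivatives of order at most four at that point
are arbitrarily close to those of $V$ at $(h,0)$.

Let $p$ be a positive multiple of $5$, and $n=(p+1)|\Omega|$. For
$y=(y^0,\dots,y^p)\in(\R^\Omega)^{p+1}=\R^n$, put
$$Ty=y^0+p^{-1/2}C^{1/2}(y^1+\dots+y^p).$$
For $r\ge2(n+5)$, let $T$ act on $\R^r$ through the first $n$ coordinates.
Let $u_{p,r}(h)$ be the probability that $Ty\le h$ when $y$ is uniform in
the simplex $\Sigma_r=\{y\ge0,\ \sum_iy_i\le r\}$, and set
$$V_{p,r}(h,t)=(1+t/r)^r\,u_{p,r}\Bigl(\frac h{1+t/r}\Bigr).$$
By a translation and a dilation,
\begin{equation}\label{volume}
\frac{\Vol\{y\in\R^r:\ y\ge-z,\ \sum_iy_i\le r+t,\ Ty\le h\}}
{\Vol\Sigma_r}=V_{p,r}\Bigl(h+Tz,\ t+\sum_iz_i\Bigr).
\end{equation}
Take $z=0$ and $t=0$. If a point of this polytope lies on more than $r$ of
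the defining hyperplanes, then for some $q$ it belongs to a face of
$\Sigma_r$ of dimension less than $q$ and satisfies $q$ of the equations
$(Ty)_a=h_a$. This confines $h$ to a null set. For every other $h$ with
$u_{p,r}(h)>0$, each vertex lies on exactly $r$ hyperplanes. So the
polytope is simple, and each hyperplane either carries its own facet or
misses the polytope, in which case it does not affect the volume locally.
By \eqref{volume}, derivatives in $z$ are linear combinations of
derivatives in $(h,t)$. Hence the Hodge-Riemann relation gives property
(HR) for $V_{p,r}$ at $(h,0)$, for all such $h$.

Next let $r\to\infty$. The first $n$ coordinates of $y$ have density
$$\varrho(y)=\psi\Bigl(\sum_{i\le n}y_i\Bigr)\prod_{i\le n}1_{\{y_i\ge0\}},
\qquad\psi(x)=\frac{r!}{(r-n)!\,r^n}\Bigl(1-\frac xr\Bigr)_+^{r-n},$$
which tends to the density of $n$ independent exponential variables. Thus
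$u_{p,r}$ converges pointwise to the corresponding distribution function
$u_p$ of $Ty$. A derivative of $u_{p,r}$ along the columns
$Te_{i_1},\dots,Te_{i_q}$ is bounded by the total variation of
$\partial_{i_1}\cdots\partial_{i_q}\varrho$. For $q\le5$ and {\sl distinct}
indices, this total variation is bounded uniformly in $r$. Indeed, each
indicator is differentiated at most once, and $\psi$ and its first five
derivatives are bounded in absolute value by $e^{-x/2}$. Now the columns of
$p^{-1/2}C^{1/2}$ form a basis, and each occurs at least five times in $T$.
So all derivatives of $u_{p,r}$ up to order five are bounded uniformly in
$r$. By the Arzel\`a-Ascoli theorem, $V_{p,r}\to e^tu_p(h)$ in
$C^4_{\rm loc}$.

Finally, $u_p(h+\sqrt p\,C^{1/2}\mathbf 1)=P(\eta+C^{1/2}G_p\le h)$, where
the coordinates of $G_p$ are independent standardized sums of $p$
exponential variables. As $p\to\infty$ this tends to $u(C,h)$, by the
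central limit theorem. The density of a coordinate of $G_p$ is the
convolution of five Gamma densities of variance $1/5$, up to a translation.
These are unimodal and bounded uniformly in $p$, so their first derivatives
have bounded total variation. Again the derivatives up to order five are
uniformly bounded, and the convergence holds in $C^4_{\rm loc}$. We obtain
the required approximation by choosing $p$ large, then $r$ large, and then
a point close to $h+\sqrt p\,C^{1/2}\mathbf 1$ outside the null set.
\end{proof}

We can now prove Theorem \ref{convex}. For every $a$ we have
$\log u(C,h)\le-(h_a)_-^2/(2C_{aa})$, so that $\Phi_\mu$ is finite. Suppose
first that all $\mu_a>0$. The same bound shows that the supremum is
attained. Let $D$ be a symmetric matrix. By Lemma \ref{gaussHR} and the
implicit function theorem, the maximizer $h(\epsilon)$ for $C+\epsilon D$
is unique and smooth in $\epsilon$ near zero. Put
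$$B=\frac12\sum_{a,a'}D_{aa'}\partial_a\partial_{a'}+h'(0)\cdot\nabla_h,
\qquad\kappa=\frac{Bu}u(C,h(0)).$$
By the heat equation, the derivative in $\epsilon$ of
$u(C+\epsilon D,h+\epsilon h'(0))$ is $Bu$. Differentiating the identity
$\nabla_h\log u(C+\epsilon D,h(\epsilon))=\mu$, we get $\nabla_h(Bu/u)=0$ at
$(C,h(0))$. Hence $(B-\kappa)u$ and its gradient both vanish there. The
homogeneous operator
$$A=\frac12\sum_{a,a'}D_{aa'}\partial_a\partial_{a'}
+\partial_t\,h'(0)\cdot\nabla_h-\kappa\,\partial_t^2$$
acts on $V=e^tu$ as $B-\kappa$, so that \eqref{HR} gives
$(B-\kappa)^2u\ge0$ at this point. Since the term containing $h''(0)$
vanishes by stationarity,
$$\frac{d^2}{d\epsilon^2}\Phi_\mu(C+\epsilon D)\Big|_{\epsilon=0}
=\frac{B^2u}u-\kappa^2=\frac{(B-\kappa)^2u}u\ge0 .$$
For general $\mu\ge0$, note that $\mu\mapsto\Phi_\mu(C)$ is convex, lower
semicontinuous and finite on the closed orthant. It is thus continuous
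along segments, and $\Phi_\mu=\lim_{\delta\downarrow0}
\Phi_{\mu+\delta\mathbf 1}$ is convex in $C$ as well. \qed

\medskip
The theorem will be used in the following form.

\begin{lemma}\label{sym}
Let a finite group $G$ act on $\Omega$, and let $X$ be a centered Gaussian
vector whose covariance $C$ is invariant under a subgroup $G_0$. Let
$\bar X$ be centered Gaussian with covariance
$\bar C_{aa'}=|G|^{-1}\sum_{g\in G}C_{ga,ga'}$. Let $b\in\R^\Omega$ and the
probability vector $\pi$ be $G$-invariant. Then, for $s>0$,
\begin{equation}\label{symineq}
E\Bigl(\sum_ae^{\bar X_a+b_a}\Bigr)^{-s}\le\Gamma(2+s)\,
E\exp\Bigl(-s\sum_a\pi_a\log\sum_{a'\in G_0a}e^{X_{a'}+b_{a'}}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $C$. Adding a small multiple of the identity,
we may suppose $C$ positive definite. Let $\Pi$ denote the average of a
vector over $G$. On the space of $G$-invariant vectors, the function
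$$\Psi(y)=\sup\{\log u(C,h):\Pi h=y\}$$
is finite, concave and nondecreasing. At a given $y$ it has a $G$-invariant
supergradient $\mu\ge0$, and then $\Phi_\mu(C)=\Psi(y)-\mu\cdot y$. Since
$\mu$ is invariant, $\Phi_\mu$ takes the same value at all images of $C$
under $G$. Theorem \ref{convex} gives
$$\log u(\bar C,y)\le\Phi_\mu(\bar C)+\mu\cdot y\le
\Phi_\mu(C)+\mu\cdot y=\Psi(y).$$
By concavity, averaging $h$ over $G_0$ does not decrease $\log u(C,h)$. So
\begin{equation}\label{orthant}
u(\bar C,y)\le\sup\{u(C,h):\ \Pi h=y,\ h\text{ is $G_0$-invariant}\}.
\end{equation}
Let $M_a=\max_{a'\in G_0a}(X_{a'}+\eta_{a'})$. For $h$ as in
\eqref{orthant}, the event $X+\eta\le h$ implies $M_a\le h_a$ for all $a$,
hence $\sum_a\pi_aM_a\le\pi\cdot h=\pi\cdot y$. Taking $y=t\mathbf 1-b$, we
find
\begin{equation}\label{dom}
P\Bigl(\max_a(\bar X_a+b_a+\eta_a)\le t\Bigr)\le
P\Bigl(\sum_a\pi_a(M_a+b_a)\le t\Bigr),\qquad t\in\R.
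\end{equation}
For a deterministic vector $x$, let
$W=\max_a(x_a+\eta_a)-\log\sum_ae^{x_a}$. Then
$P(W\le t)=\prod_a(1-q_ae^{-t})_+$ for a probability vector $q$. This lies
between $(1-e^{-t})_+$ and $\exp(-e^{-t})$, so that
$$(1+s)^{-1}\le Ee^{-sW}\le\Gamma(1+s).$$
Now multiply \eqref{dom} by $se^{-st}$ and integrate in $t$. Conditionally
on the Gaussian vectors, apply the lower bound on the left. On the right,
apply the upper bound to each $G_0$-orbit, together with Jensen's
inequality for $\pi$. This gives \eqref{symineq}.
\end{proof}

To verify the Remark, let $(Y_1,Y_2)$ be a centered Gaussian pair of
vectors, and $X=\lambda(Y_1,-Y_1,Y_2,-Y_2)$. Let $G$ exchange the signs in
the two groups of coordinates separately, and $G_0$ simultaneously. Then
$\bar C$ corresponds to independent $Y_1,Y_2$. The groups $G$ and $G_0$
have the same orbits, so \eqref{orthant} reads $u(\bar C,y)\le u(C,y)$, and
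this extends to singular $C$ by continuity. Taking
$y=\lambda(y_1,y_1,y_2,y_2)$ with positive entries and letting
$\lambda\to\infty$, we get Royen's inequality
$$P(|Y_1|\le y_1)\,P(|Y_2|\le y_2)\le P(|Y_1|\le y_1,\ |Y_2|\le y_2).$$

\section{Proof of Theorem 1}

We first deduce \eqref{conv} and \eqref{quad} from the LDP. The Gaussian
concentration inequality, proved in Section 4 of \cite{GT} without any use
of convexity, gives
\begin{equation}\label{conc}
P\bigl(|F^j_N-EF^j_N|\ge t\bigr)\le2\exp\Bigl(-\frac{Nt^2}{2L_N}\Bigr),
\qquad t>0,
\end{equation}
where $L_N=L+o(1)$ bounds $c^{jj}_N/N$. Comparing this with the lower bound
in \eqref{ldp} for small balls around $x$, we obtain
$$\limsup_{N\to\infty}|EF^j_N-x_j|\le\sqrt{2L\,I(x)} .$$
A good rate function has a zero $\bar f$. Hence $EF_N\to\bar f$, the zero
is unique, and \eqref{quad} holds. Almost sure convergence follows from
\eqref{conc} and the Borel-Cantelli lemma.

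It remains to prove the LDP. In Sections 5.1 to 5.4 we absorb the factor
$-\beta_j$ into $H^j_N$, and work with
$$Z_N^j=\int e^{H^j_N}d\nu^N,\qquad p_N=\bigl(N^{-1}\log Z^j_N\bigr)_{j\le d}.$$
The letter $K$ denotes constants which may change from line to line, but do
not depend on the volume or on the configurations. By Jensen's inequality,
\begin{equation}\label{moments}
E(Z^j_N)^t\le e^{K_tN}\qquad\text{for every real }t.
\end{equation}
In particular, $p_N$ is exponentially tight.

\subsection{Two preliminary lemmas}

The first is a variant of Bryc's inverse to Varadhan's lemma.

\begin{lemma}\label{criterion}
Let $W_N$ be exponentially tight in $\R^d$. Let $\chi\ge0$ be continuous,
with $\chi(0)=0$ and $\inf_{|z|\ge\delta}\chi(z)>0$ for all $\delta>0$. If
$$\Lambda_r(x)=\lim_{N\to\infty}\frac1N\log Ee^{-Nr\chi(W_N-x)}$$
exists for all $x\in\R^d$ and all integers $r\ge1$, then $W_N$ satisfies
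the LDP, with rate function $I(x)=-\inf_r\Lambda_r(x)$.
\end{lemma}

\begin{proof}
Put $P_{N,\delta}=P(|W_N-x|<\delta)$. Then
$$e^{-Nr\sup_{|z|<\delta}\chi}\,P_{N,\delta}\le Ee^{-Nr\chi(W_N-x)}\le
P_{N,\delta}+e^{-Nr\inf_{|z|\ge\delta}\chi}.$$
The first inequality gives
$\lim_{\delta\to0}\limsup_NN^{-1}\log P_{N,\delta}\le-I(x)$. The second,
with $r\to\infty$, gives $\liminf_NN^{-1}\log P_{N,\delta}\ge-I(x)$ for each
$\delta$. The conclusion follows from Theorem 4.1.11 and Lemma 1.2.18 of
\cite{DZ}.
\end{proof}

The second is the usual Gaussian interpolation estimate.

\begin{lemma}\label{stable}
Let $(H^j)_{j\le d}$ and $(\hat H^j)_{j\le d}$ be two measurable Gaussian
families, with bounded means and covariances, indexed by a space with a
finite nonzero measure $\lambda$. Suppose that their means, and their
covariances, differ everywhere by at most $\delta N$. Let
$p^j=N^{-1}\log\int e^{H^j}d\lambda$, and define $\hat p$ likewise. If
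$\theta\in C^2(\R^d)$ has bounded first and second derivatives, then
$$\Bigl|\frac1N\log Ee^{N\theta(p)}-\frac1N\log Ee^{N\theta(\hat p)}\Bigr|
\le K_\theta\,\delta,$$
where $K_\theta$ depends only on $\theta$.
\end{lemma}

\begin{proof}
Suppose first that the space is finite. View $\Theta=e^{N\theta(p)}$ as a
function of the numbers $H^j(\sigma)$, and let $\omega_j(\sigma)$ be the
Gibbs weights. The first derivatives of $\Theta$ are
$\Theta\,\partial_j\theta\,\omega_j(\sigma)$, and the second ones are
$$\Theta\Bigl[\bigl(\partial_j\theta\,\partial_l\theta+
N^{-1}\partial_j\partial_l\theta\bigr)\omega_j(\sigma)\omega_l(\sigma')
+\delta_{jl}\,\partial_j\theta\,\omega_j(\sigma)
\bigl(\delta_{\sigma\sigma'}-\omega_j(\sigma')\bigr)\Bigr].$$
The sum of all their absolute values is at most $K_\theta\Theta$.
Interpolating means and covariances linearly in $t\in[0,1]$ and integrating
by parts, we get $|\frac d{dt}E\Theta|\le K_\theta\delta N\,E\Theta$, which
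proves the claim.

In general, replace both families by their averages over the cells of a
finite partition. This preserves the hypotheses. Along a suitable sequence
of partitions the averages converge in $L^2(\lambda\otimes P)$, with
uniformly bounded exponential moments. The partition functions then
converge in probability, and each of their positive and negative moments
stays bounded. So the inequality passes to the limit.
\end{proof}

\subsection{Negative moments in the presence of a frozen configuration}

We write $\cL(\sigma)=N^{-1}\sum_i\delta_{\sigma_i}$ and
$\cL(\sigma,\tau)=N^{-1}\sum_i\delta_{(\sigma_i,\tau_i)}$ for empirical
measures, and $\|\cdot\|$ for the $\ell^1$ norm. We call the model
{\sl polynomial} if $\cS$ is finite, $\nu$ charges every point, and for all
$N$
\begin{equation}\label{poly}
b_N^j(\sigma)=Ng_j(\cL(\sigma)),\qquad
c^{jl}_N(\sigma,\sigma')=Nf_{jl}(\cL(\sigma,\sigma')),
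\end{equation}
with polynomials $g_j,f_{jl}$. We assume this here and in Section 5.3. Put
$\xi^j_N=H^j_N-b^j_N$ for $1\le j\le d$, and $\xi^0_N=0$.

Fix $s>0$, a finite set $\cT$, and Lipschitz functions
$\gamma_0,\dots,\gamma_d$ of a probability measure on $\cS\times\cT$. For
$\tau\in\cT^N$, define
\begin{equation}\label{Y}
\begin{split}
Y_N(\tau)&=\sum_{j=0}^d\sum_{\sigma\in\cS^N}\nu^N(\sigma)
\exp\bigl(\xi^j_N(\sigma)+N\gamma_j(\cL(\sigma,\tau))\bigr),\\
a_N(\tau)&=N^{-1}\log E\,Y_N(\tau)^{-s}.
\end{split}
\end{equation}

\begin{lemma}\label{negative}
There is a continuous function $a$, defined on the probability measures on
$\cT$, such that $\max_{\tau\in\cT^N}|a_N(\tau)-a(\cL(\tau))|\to0$ as
$N\to\infty$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $|a_N|\le K$. By symmetry, $a_N(\tau)$ depends on
$\tau$ only through $\cL(\tau)$. We claim that
\begin{equation}\label{lip}
|a_N(\tau)-a_{N'}(\tau')|\le K\Bigl(\|\cL(\tau)-\cL(\tau')\|+
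\frac{N-N'}N\Bigr)
\end{equation}
for $N'\le N$, $\tau\in\cT^N$, $\tau'\in\cT^{N'}$, and that
\begin{equation}\label{subadd}
a_{kn}(\tau^k)\le a_n(\tau)+Kn^{-1/4}
\end{equation}
for all $k,n\ge1$ and $\tau\in\cT^n$. Here $\tau^k$ consists of $k$
consecutive copies of $\tau$, and $K$ does not depend on $k$ or $n$.

These claims imply the lemma. Indeed, for $N\ge n$, $\tau'\in\cT^N$ and
$k=\lfloor N/n\rfloor$, they give
$$a_N(\tau')\le a_n(\tau)+K\bigl(n^{-1/4}+n/N+
\|\cL(\tau)-\cL(\tau')\|\bigr).$$
Take configurations $\tau_N\in\cT^N$ with $\cL(\tau_N)\to\lambda$. Letting
$N\to\infty$ and then $n\to\infty$, we find
$\limsup a_N(\tau_N)\le\liminf a_n(\tau_n)$. By \eqref{lip}, the limit
$a(\lambda)$ depends only on $\lambda$ and is Lipschitz. By \eqref{lip} and
compactness, the convergence is uniform.

To prove \eqref{lip}, permute $\tau$ so that it differs from $\tau'$ on at
most $N\|\cL(\tau)-\cL(\tau')\|$ of the first $N'$ sites. Regard the
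exponent in $Y_{N'}(\tau')$ as a function on $\{0,\dots,d\}\times\cS^N$
which does not depend on the last $N-N'$ spins. The means and covariances
of the two exponents then differ by at most $N$ times the right side of
\eqref{lip}. Apply Lemma \ref{stable} on this space, with one Hamiltonian
and $\theta(p)=-sp$, and use $|a_{N'}|\le K$.

We prove \eqref{subadd} in three steps. Since $|a_N|\le K$, we may suppose
$n$ large.

{\sl Step 1: replacing a maximum by an average.} Let $\alpha=(j,\rho)$
range over the pairs with $0\le j\le d$ and $\rho=\cL(\sigma,\tau)$ for some
$\sigma\in\cS^n$. There are at most $(n+1)^K$ such pairs. Put
$$U_\alpha=\log\sum_{\sigma:\,\cL(\sigma,\tau)=\rho}e^{\xi^j_n(\sigma)},
\qquad
\zeta_\alpha=\gamma_j(\rho)+\sum_{x\in\cS,\,t\in\cT}\rho(x,t)\log\nu(x),$$
and $V_\alpha=U_\alpha+n\zeta_\alpha$, so that
$Y_n(\tau)=\sum_\alpha e^{V_\alpha}$. Realize $\xi_n$ as a linear function
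of a finite dimensional standard Gaussian vector $J$. Each $V_\alpha$ is
then convex and $K\sqrt n$-Lipschitz in $J$.

Choose a probability vector $w=(w_\alpha)$ which minimizes
$Ee^{-s\,w\cdot V}$. Let $E_w$ be the expectation under the Gaussian law
reweighted by $e^{-s\,w\cdot V}$ and normalized. The first order condition
for the minimum is
$$E_wV_\alpha\le E_w(w\cdot V)\qquad\text{for all }\alpha.$$
The reweighted law has a log-concave density with respect to the standard
Gaussian law. Hence it satisfies the Gaussian concentration bound
$E_we^{t(V_\alpha-E_wV_\alpha)}\le e^{Knt^2}$, by the Bakry-\'Emery
criterion and the Herbst argument \cite{Led}. Consequently
$$E_w\log Y_n(\tau)\le E_w\max_\alpha V_\alpha+K\log n\le
E_w(w\cdot V)+K\sqrt{n\log n}.$$
Jensen's inequality for $E_w\exp(-s(\log Y_n(\tau)-w\cdot V))$ now yields
\begin{equation}\label{minimax}
Ee^{-s\,w\cdot V}\le e^{K\sqrt{n\log n}}\,E\,Y_n(\tau)^{-s}.
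\end{equation}

{\sl Step 2: continuity in the empirical measure.} Let
$\operatorname{dist}(\sigma,\sigma')$ be the fraction of sites where
$\sigma$ and $\sigma'$ differ, and set
$$R=n+\max_{j,\ \sigma\ne\sigma'}
\frac{\xi^j_n(\sigma)-\xi^j_n(\sigma')}
{\sqrt{\operatorname{dist}(\sigma,\sigma')}},$$
an empty maximum being zero. Let $\rho\ne\rho'$ be as in Step 1, and
$\delta=\|\rho-\rho'\|/2$. The two measures have the same marginal on
$\cT$. So each $\sigma$ with $\cL(\sigma,\tau)=\rho$ can be turned into a
$\sigma'$ with $\cL(\sigma',\tau)=\rho'$ by changing $\delta n$ spins. A
given $\sigma'$ has at most
$(e|\cS|/\delta)^{\delta n}\le e^{Kn\sqrt\delta}$ preimages. Therefore
\begin{equation}\label{holder}
|U_{(j,\rho)}-U_{(j,\rho')}|\le KR\,\|\rho-\rho'\|^{1/2}.
\end{equation}
By \eqref{poly}, $R-n$ is a maximum of at most $e^{Kn}$ linear forms
$v\cdot J$ with $|v|^2\le Kn$. Translating $J$ by $v$ and using the
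Lipschitz bound on $w\cdot V$, we get
$E_we^{v\cdot J}\le\exp(|v|^2/2+K\sqrt n\,|v|)$. Hence $E_we^R\le e^{Kn}$,
and by Jensen's inequality
\begin{equation}\label{Rbound}
E_we^{tR}\le e^{tKn},\qquad0\le t\le1.
\end{equation}

{\sl Step 3: averaging over permutations.} Let $N=kn$, and write
$\sigma\in\cS^N$ as $k$ blocks $\sigma^{[1]},\dots,\sigma^{[k]}$ of length
$n$. Let $G$ be the group of permutations of the sites which preserve
$\tau^k$, and $G_0$ the subgroup which also preserves each block. They act
on $\Omega=\{0,\dots,d\}\times\cS^N$ through the second factor. Put
$$X(j,\sigma)=\sum_{\ell=1}^k\xi^{j,\ell}_n(\sigma^{[\ell]}),\qquad
b(j,\sigma)=\log\nu^N(\sigma)+N\gamma_j(\cL(\sigma,\tau^k)),$$
where the superscript $\ell$ denotes independent copies of the disorder.
The law of $X$ is $G_0$-invariant, and $b$ is $G$-invariant.

Apply a uniformly random element of $G$ to a fixed triple
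$(\sigma,\sigma',\tau^k)$. Each block then receives, for every $t\in\cT$, a
uniform sample without replacement of a fraction $1/k$ of the sites with
label $t$. The empirical measure of the triple in the block has mean equal
to the global one, and each of its entries has variance at most $1/n$. So
\begin{equation}\label{sampling}
\text{the mean $\ell^1$ distance between the two is at most }Kn^{-1/2}.
\end{equation}
By \eqref{poly} and \eqref{sampling}, the $G$-average of the covariance of
$X$ differs from the covariance of $\xi_N$ by at most $KNn^{-1/2}$. With
the notation of Lemma \ref{sym}, Lemma \ref{stable} therefore gives
\begin{equation}\label{compare}
E\,Y_N(\tau^k)^{-s}\le e^{KNn^{-1/2}}\,
E\Bigl(\sum_{j,\sigma}e^{\bar X(j,\sigma)+b(j,\sigma)}\Bigr)^{-s}.
\end{equation}

For $\alpha=(j,\rho)$ as in Step 1, the set
$O_\alpha=\{(j,\sigma):\cL(\sigma,\tau^k)=\rho\}$ is a nonempty $G$-orbit.
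Let $\pi$ give it mass $w_\alpha$, spread uniformly. The $G_0$-orbit of a
point $(j,\sigma)\in O_\alpha$ is determined by the measures
$\rho_\ell=\cL(\sigma^{[\ell]},\tau)$. By \eqref{holder}, the logarithm of
the sum of $e^{X+b}$ over this orbit is
$$N\zeta_\alpha+\sum_{\ell=1}^kU^\ell_{(j,\rho_\ell)}\ \ge\
\sum_{\ell=1}^k\bigl(V^\ell_\alpha-KR^\ell\|\rho_\ell-\rho\|^{1/2}\bigr).$$
By \eqref{sampling}, its average with respect to $\pi$ is at least
$\sum_\ell(w\cdot V^\ell-Kn^{-1/4}R^\ell)$. The terms of this sum are
independent. Lemma \ref{sym} and \eqref{compare} thus give
$$E\,Y_N(\tau^k)^{-s}\le\Gamma(2+s)\,e^{KNn^{-1/2}}
\Bigl(Ee^{-s\,w\cdot V}\ E_we^{Kn^{-1/4}R}\Bigr)^k.$$
By \eqref{minimax} and \eqref{Rbound}, the right side is at most
$e^{KNn^{-1/4}}\bigl(E\,Y_n(\tau)^{-s}\bigr)^k$. This is \eqref{subadd}.
\end{proof}

\subsection{The principle for polynomial models}

We apply Lemma \ref{criterion} to $p_N$, with
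$$\chi(z)=(d+1)\max(0,z_1,\dots,z_d)-\sum_{j=1}^dz_j.$$
Setting $z_0=0$, we have
$\chi(z)=\sum_{j=0}^d(\max_lz_l-z_j)\ge\max_j|z_j|$, so that $\chi$ is
admissible. Fix $x\in\R^d$ and an integer $r\ge1$, and let $s=r(d+1)$. Up
to a factor between $1$ and $(d+1)^s$, the expectation
$Ee^{-Nr\chi(p_N-x)}$ equals $e^{-Nr\sum_jx_j}\,\Xi_N$, where
$$\Xi_N=E\Bigl[\prod_{j=1}^d(Z^j_N)^r\,
\Bigl(1+\sum_{j=1}^de^{-Nx_j}Z^j_N\Bigr)^{-s}\Bigr].$$
The positive powers are integers, and can be expanded in replicas. With
$\cT=\cS^{dr}$ and $\nu_\cT=\nu^{dr}$, write $\tau\in\cT^N$ as a family of
configurations $\tau^{(l,q)}\in\cS^N$, $l\le d$, $q\le r$. Then
$$\prod_j(Z^j_N)^r=\sum_{\tau\in\cT^N}\nu_\cT^N(\tau)\,e^{W(\tau)},\qquad
W(\tau)=\sum_{l,q}H^l_N(\tau^{(l,q)}).$$
By \eqref{poly}, $Ee^{W(\tau)}=e^{N\psi(\cL(\tau))}$ for a polynomial
$\psi$. Reweighting the Gaussian law by $e^{W(\tau)}$ leaves the
covariances unchanged, and adds
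$\operatorname{Cov}(H^j_N(\sigma),W(\tau))$ to the mean of $H_N^j(\sigma)$.
Under the reweighted law, $1+\sum_je^{-Nx_j}Z^j_N$ is therefore distributed
as $Y_N(\tau)$ in \eqref{Y}, with $\gamma_0=0$ and the polynomials
$$\gamma_j(\cL(\sigma,\tau))=g_j(\cL(\sigma))-x_j+
\sum_{l,q}f_{jl}\bigl(\cL(\sigma,\tau^{(l,q)})\bigr),\qquad1\le j\le d.$$
We have obtained the identity
$$\Xi_N=\sum_{\tau\in\cT^N}\nu_\cT^N(\tau)
\exp\bigl(N\psi(\cL(\tau))+Na_N(\tau)\bigr).$$
Lemma \ref{negative}, Sanov's theorem on $\cT$ and Varadhan's lemma give
$$\lim_{N\to\infty}\frac1N\log\Xi_N=\max_\lambda\Bigl(\psi(\lambda)+
a(\lambda)-\sum_{t\in\cT}\lambda(t)\log\frac{\lambda(t)}{\nu_\cT(t)}\Bigr),$$
where $\lambda$ runs over the probability measures on $\cT$. By Lemma
\ref{criterion}, the LDP holds for polynomial models.

\subsection{General models}

Now assume only \eqref{order} to \eqref{cov}. Let $\theta\in C^2(\R^d)$ be
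bounded, with bounded first and second derivatives. By Lemma
\ref{criterion} with $\chi(z)=|z|^2/(1+|z|^2)$, it suffices to prove that
$$\Lambda_N=N^{-1}\log Ee^{N\theta(p_N)}$$
converges for every such $\theta$. For polynomial models this follows from
Section 5.3 and Varadhan's lemma. We approximate the general model by
polynomial ones.

Fix $\varepsilon>0$. For $\bi=(i_1,\dots,i_n)\in\{1,\dots,N\}^n$, put
$\sigma_\bi=(\sigma_{i_1},\dots,\sigma_{i_n})$, and let $\Av$ be the
uniform average over $\bi$. Under $\Av$, the quantities $m_n(\sigma_\bi)$
and $Q_n(\sigma_\bi,\sigma'_\bi)$ are means of $n$ independent vectors with
bounded entries, whose expectations are $m_N(\sigma)$ and
$Q_N(\sigma,\sigma')$. By Chebyshev's inequality and uniform continuity on
the compact cube, we can fix $n$ so that
\begin{equation}\label{bernstein}
\Bigl|\frac{b^j_N(\sigma)}N-\Av\frac{b^j_n(\sigma_\bi)}n\Bigr|\le\varepsilon,
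\qquad
\Bigl|\frac{c^{jl}_N(\sigma,\sigma')}N-
\Av\frac{c^{jl}_n(\sigma_\bi,\sigma'_\bi)}n\Bigr|\le\varepsilon
\end{equation}
for all large $N$ and all $j,l,\sigma,\sigma'$. Let $B\ge1$ be a bound for
the norms $\|H^j_n(\sigma)\|_{L^2(P)}$.

Take a finite partition of $\cS$ into cells of positive measure. Let
$\tilde H^j_n(\sigma)$ be the $\nu^n$-average of $H^j_n$ over the product
of cells which contains $\sigma$. This is a Gaussian family. Call
$\tilde b^j_n$ its mean, $\tilde\xi^j_n$ its centered part and
$\tilde c^{jl}_n$ its covariance, and put
$$\Delta(\sigma)=\max_j\|H^j_n(\sigma)-\tilde H^j_n(\sigma)\|_{L^2(P)}\le2B.$$
Then $|b_n^j-\tilde b_n^j|\le\Delta$ and
$|c^{jl}_n-\tilde c^{jl}_n|(\sigma,\sigma')\le
B(\Delta(\sigma)+\Delta(\sigma'))$. Since indicators of measurable
rectangles span a dense subspace of $L^2(\nu^n\otimes P)$, the integral
$\int\Delta\,d\nu^n$ can be made arbitrarily small by the choice of the
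partition. With independent copies $\tilde\xi^{\,\cdot,\bi}_n$ of
$\tilde\xi_n$, define
$$\hat H^j_N(\sigma)=\frac Nn\Av\tilde b^j_n(\sigma_\bi)+
\frac1{\sqrt{nN^{n-1}}}\sum_\bi\tilde\xi^{j,\bi}_n(\sigma_\bi).$$
Its covariance is $(N/n)\Av\tilde c^{jl}_n(\sigma_\bi,\sigma'_\bi)$. Hence
$\hat H_N$ is a polynomial model, whose spin space is the set of cells.
Denote the corresponding convergent sequence by $\hat\Lambda_N$. By
\eqref{bernstein}, the means and covariances of $H_N$ and $\hat H_N$ differ
by at most $3\varepsilon N$ on the set
$$A_N=\{\sigma\in\cS^N:\ \Av\Delta(\sigma_\bi)\le\varepsilon/B\}.$$

We now show that the complement of $A_N$ is negligible, by Hoeffding's
argument for $U$-statistics \cite{Hoe}. For large $N$ and
$\sigma\notin A_N$, the average of $\Delta(\sigma_\bi)$ over the $\bi$ with
distinct entries exceeds $\varepsilon/2B$. This average is a convex
combination of means of $\lfloor N/n\rfloor$ terms depending on disjoint
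sets of spins. By the inequalities of Markov and Jensen, for $t>0$,
$$\nu^N(A_N^c)\le\Bigl(e^{-t\varepsilon/2B}\int e^{t\Delta}\,d\nu^n
\Bigr)^{\lfloor N/n\rfloor}.$$
Given any $\kappa>0$, choose $t$ large, and then the partition so that
$\int e^{t\Delta}d\nu^n\le2$. This makes $\nu^N(A_N^c)\le e^{-\kappa N}$ for
large $N$.

Split any of the partition functions of $H_N$ or $\hat H_N$ as $Z'+Z''$,
the contributions of $A_N$ and $A_N^c$. We have
$EZ''\le e^{(K-\kappa)N}$ and, by Jensen's inequality, $E(1/Z')\le e^{KN}$
for large $N$. Here $K$ may depend on $B$, but not on $\kappa$ or the
partition. Therefore
$$P(Z''>Z')\le E\sqrt{Z''/Z'}\le e^{(K-\kappa/2)N}.$$
Take $\kappa>2K+4\sup|\theta|$. These events then give a negligible
relative contribution to $Ee^{N\theta}$. Outside them, restricting the
partition functions to $A_N$ changes $N\theta$ by a bounded amount. So the
restriction changes both $\Lambda_N$ and $\hat\Lambda_N$ by $o(1)$. Lemma
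\ref{stable}, applied on $A_N$, now gives
$$\limsup_{N\to\infty}|\Lambda_N-\hat\Lambda_N|\le3K_\theta\,\varepsilon .$$
Since $\varepsilon$ is arbitrary, $\Lambda_N$ converges. Theorem \ref{main}
is proved. \qed

\subsection{Proof of Corollary 1}

Statement (a) follows from Varadhan's lemma \cite[Theorem 4.3.1]{DZ} for a
linear function of $F_N$. Its moment condition holds by \eqref{moments} and
H\"older's inequality.

For (b), call the random function $\mathcal F_N$. Linear combinations of
the $H^j_N$ satisfy \eqref{mean} and \eqref{cov}, so the values of
$\mathcal F_N$ at finitely many points satisfy the LDP. The
Dawson-G\"artner theorem extends this to its restriction to $\mathbb Q^d$.
Given $\kappa>0$, the bound \eqref{moments} provides constants $M_z$ with
$$P(|\mathcal F_N(z)|>M_z)\le2e^{-N(\kappa+|z|)},\qquad z\in\mathbb Z^d.$$
The function $\mathcal F_N$ is convex, and the convex functions bounded in
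absolute value by $M_z$ at each $z\in\mathbb Z^d$ form a compact subset of
$C(\R^d)$. So $\mathcal F_N$ is exponentially tight, and the inverse
contraction principle \cite[Section 4.2]{DZ} applies.

For (c), denote the array by $\mathcal R_N$. It is an order parameter of
the same form as $m_N$, for the spin space $(\cS^d,\nu^d)$. If $\phi$ is
continuous on the cube where it takes its values, the two Hamiltonians
$$\sum_j\beta_jH^j_N(\sigma^{(j)})-N\phi(\mathcal R_N)\qquad\text{and}\qquad
\sum_j\beta_jH^j_N(\sigma^{(j)})$$
jointly satisfy \eqref{order} to \eqref{cov}. The expected ratio of their
partition functions, at inverse temperature one, is
$\langle e^{N\phi(\mathcal R_N)}\rangle$. By (a),
$N^{-1}\log\langle e^{N\phi(\mathcal R_N)}\rangle$ converges. The cube being
compact, Bryc's theorem \cite[Theorem 4.4.2]{DZ} gives the LDP.

For (d), take $\nu$ uniform and all $\beta_j=\beta$. Then $F^j_N$ is within
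$\beta^{-1}\log|\cS|$ of $N^{-1}\min_\sigma H^j_N(\sigma)$, for every sample
of the disorder. As $\beta$ is arbitrary, the ground state energies inherit
from $F_N$ exponential tightness and the convergence of
$N^{-1}\log Ee^{N\theta}$ for bounded Lipschitz $\theta$. Lemma
\ref{criterion}, with $\chi(z)=|z|^2/(1+|z|^2)$, concludes the proof. \qed

\section{Conclusions}

For Gaussian mean field models with bounded additive order parameters, the
joint law of the free energies has an infinite volume limit on the
exponential scale, whether or not the covariance function is convex. The
sign of the interpolation derivative, on which \cite{GT} relies, is
replaced by Theorem \ref{convex}, which involves no mean field structure.

We have not obtained a formula of Parisi or Hopf type for the rate
function, such as the one given in \cite{BCHIM} for the typical value. Nor
have we determined where the rate function is finite. Where it is infinite,
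the theorem says only that the deviations are rarer than any exponential in
$N$. Unbounded order parameters, and ground states for infinite spin
spaces, would need additional hypotheses and are not treated here.

\end{document}
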